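\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{Shock Recovery without Incoherence:\\
The Exact Threshold for Sparse-plus-Smooth Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual Deconvolution models a series of $T$ days as a smooth baseline, plus $s$ shocks passed through a causal banded operator, plus Gaussian noise of level $\sigma$. Its recovery theorem \citep{forouhesh} needs mutual incoherence and shocks of size at least of order $\sigma\sqrt{s\log T}$. We remove the incoherence condition and find the smallest shock size at which all signs can be recovered, including the leading constant. If the second differences of the baseline have Euclidean norm at most $R$, this size is
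\[
\beta^*=\max\Bigl\{\frac{\sigma}{d}\bigl(\sqrt{2\log T}+\sqrt{2\log s}\bigr),\;\;
2v\sigma\sqrt{2\log s},\;\; \frac{2}{\sqrt3}\,KRs^{3/2}\Bigr\},
\]
where $d$, $v$ and $K$ are explicit constants of the operator. Above $(1+\eta)\beta^*$, a polynomial-time estimator succeeds for every support. This holds for stably invertible, time-varying operators with a non-degenerate inverse step response, whenever $s\to\infty$ and $s/T$ is bounded below $1/2$ by a fixed margin. Below $(1-\eta)\beta^*$, every estimator fails when the operator is a convolution or is periodically modulated. The first two terms are necessary even for a known baseline, and the third is necessary even without noise. Thus the two difficulties combine through a maximum: an unknown baseline has no first-order cost until it makes the signs unidentifiable. We also give a finite-sample theorem for the original convex program on arbitrary calendars. It removes the factor $\sqrt s$, and it allows incoherence to be replaced by stability of the operator and a bound on the local density of shocks.
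\end{abstract}

\section{Introduction}

A planner who splits demand into a baseline and promotional shocks needs to know how large a shock must be before the split can be trusted. \citet{forouhesh} studies this question in the model
\begin{equation}\label{eq:model}
b=f+Ax+\eps\in\R^T,\qquad \eps\sim\mathcal N(0,\sigma^2I).
\end{equation}
Here $x$ has at most $s$ non-zero entries, $A$ is a causal banded operator describing carryover, and the baseline satisfies $\|Lf\|_2\le R$ for the second-difference operator $L$. His estimator, Contextual Deconvolution (CD), is
\begin{equation}\label{eq:cd}
(\hat f,\hat x)\in\arg\min_{f',x'}\ \|b-f'-Ax'\|_2^2+\lambda_s\|Lf'\|_2^2+\lambda_1\|x'\|_1 .
\end{equation}
Theorem~1 of that paper assumes an incoherence margin $\gamma$ and an eigenvalue bound $\kappa$ on the true support. It bounds the baseline error and recovers $\sign(x)$ once every shock exceeds
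\begin{equation}\label{eq:old}
\frac{8\sqrt s}{\gamma\kappa}\Bigl(2\sigma\sqrt{\log T}+\sqrt{\lambda_s}\,R\Bigr).
\end{equation}
No lower bound accompanies \eqref{eq:old}, and incoherence can fail because of a single cluster of shocks of bounded length. This paper determines what the recovery problem itself requires.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The Exact Recovery Threshold.} Our main result is that $\beta^*$ is the sharp minimax threshold for sign recovery (Theorems~\ref{thm:upper} and~\ref{thm:lower}). No condition is placed on the positions of the shocks, and $\sigma$ and $R$ may depend on $T$ in any way.
\item \textbf{A Stronger Guarantee for the Convex Program.} Under the original incoherence and eigenvalue conditions, Theorem~\ref{thm:convex} deletes $\sqrt s$ from \eqref{eq:old}, replaces total roughness by roughness within one smoothing window, and sharpens the shock term in the baseline error. The same bounds hold without incoherence if $A$ is stable and shocks fill a small fraction of each window.
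\item \textbf{A Limit of Incoherence.} For a two-tap kernel, one fixed finite pattern of shocks violates the original conditions for every $\lambda_s$ (Proposition~\ref{prop:fail}). An analysis based on those conditions therefore cannot cover all supports, at any shock size.
\end{enumerate}

\textbf{Scope and positioning.} The operator is known, as in the theorem we improve. Theorem~\ref{thm:convex} holds for every $T$, with unspecified constants. Theorems~\ref{thm:upper} and~\ref{thm:lower} have exact constants and are asymptotic.

\section{Related Work}

\subsection{Sparse-plus-Smooth Decomposition}

Programs with an $\ell_1$ penalty on one component and a quadratic penalty on the other are studied by \citet{grasmair}, who give conditions for support recovery, and by \citet{lava} and \citet{debarre}. \citet{zheng} separate a trend from convolved spikes, and \citet{mou} treat compressed measurements. The closest result for model \eqref{eq:model} is that of \citet{forouhesh}. We know of no earlier sharp threshold for sign recovery in this model.

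\subsection{Sharp Thresholds in Variable Selection}

For $A=I$ and no baseline, \citet{butucea} determine the exact recovery threshold, which is $\sigma(\sqrt{2\log T}+\sqrt{2\log s})$ to first order. \citet{jijin}, \citet{graphlet} and \citet{case} derive optimal phase diagrams for sparse or sparsifiable Gram matrices. They use random supports that break into small islands, and have no smooth nuisance component. The first two terms of $\beta^*$ are worst-case analogues of their boundaries. We borrow from them the local $\chi^2$ screening and the use of local least favorable patterns. The constant $d$ is a version of the minimum distance of \citet{forney}. Our new contribution is the third term together with the proof that it does not interact with the other two.

For the Lasso, \citet{wainwright} develops the primal--dual witness, \citet{lounici} proves sup-norm bounds under small coherence, and \citet{meinshausen} recover signs by thresholding when incoherence fails.

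\subsection{Unknown Nulls and Robust Smoothing}

\citet{carpentier}, \citet{roquain} and \citet{kotekal} study estimation or multiple testing when the null mean is an unknown constant. \citet{zhao} and \citet{moradi} bound the error of estimating a smooth function from corrupted responses. Their lower bounds hide a smooth bump under the corruptions. We use the same device, with the extremal bump suggested by optimal recovery \citep{donoho}. At our threshold the baseline can be uncertain by an amount comparable to the shocks, so its estimation error cannot be treated as negligible.

\section{Method: Tracking the Baseline through Clusters of Shocks}\label{sec:method}

\subsection{Inverse Problem Formulation}

Write $(\nabla u)_t=u_{t+1}-u_t$ and $(Lu)_t=u_{t+1}-2u_t+u_{t-1}$, the latter for $1<t<T$. Throughout,
\begin{equation}\label{eq:banded}
A_{tj}=0\ \text{ unless }\ 0\le t-j\le n,\qquad \max_j\|Ae_j\|_2\le1 .
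\end{equation}
Different columns may carry different kernels. The normalization is the one through which \citet{forouhesh} verifies his condition (A2). Days in $S=\supp(x)$ are \emph{shocks}, and all other days are \emph{free}. For $\beta>0$ let
\[
\Theta(s,R,\beta)=\bigl\{(f,x):\ \|Lf\|_2\le R,\ |S|\le s,\ |x_t|\ge\beta\text{ for all }t\in S\bigr\}.
\]
When $A$ is invertible, put $\Psi=A^{-1}$ and $a=\Psi\mathbf 1$, and define
\begin{gather*}
d=\min\bigl\{\|Au\|_2:\ u\ne0,\ \supp(u)\subseteq[1,T-n],\ |u_t|\ge1\text{ on }\supp(u)\bigr\},\\
v=\max_t\|\Psi^\top e_t\|_2,\qquad K=\|a\|_\infty .
\end{gather*}
Thus $d$ is the weakest response to a group of shocks, $v$ is the noise gain of deconvolution, and $K$ is its gain on a level shift. The threshold is $\beta^*=\max\{\beta_1,\beta_2,\beta_3\}$, where
\begin{equation}\label{eq:betas}
\beta_1=\frac{\sigma}{d}\bigl(\sqrt{2\log T}+\sqrt{2\log s}\bigr),\qquad
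\beta_2=2v\sigma\sqrt{2\log s},\qquad
\beta_3=\frac{2}{\sqrt3}KRs^{3/2}.
\end{equation}

\subsection{Why the Two Difficulties Do Not Add}

The following informal picture motivates the estimator. Under a run of $s$ shocks, the deconvolved baseline is uncertain by about $\beta_3/2$ and the noise reaches about $\beta_2/2$. Adding these errors suggests that shocks of size $\beta_2+\beta_3$ are needed. However, large noise values occur only at the edge of a large group of observations, while the bulk of the group stays near its true values. Counting observations in two nested intervals distinguishes bulk from edge. We use this count to show that a candidate baseline can drift from the true one only across days that are shocks. A drift of length $s$ changes the deconvolved level by at most about $\beta_3$, and the noise does not enter this bound.

\subsection{A Three-Stage Estimator}\label{sec:estimator}

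The estimator is given $A,\sigma,s,\beta$ and a margin $\eta>0$. It is not given $R$. Divide $b$ by $\beta$, so that $\beta=1$, and set
\[
\vartheta=\frac1{1+\eta},\qquad \delta=\max\bigl\{s^{-1/8},(\log T)^{-1/4}\bigr\},\qquad m=\lceil\delta^2s\rceil,\qquad J=(4\delta,\,1-4\delta).
\]
Below, $c_0$ is the constant of Theorem~\ref{thm:convex}. The constants $C_1$ and then $C_2$ are chosen large in terms of the parameters $n,\kappa,\alpha$ of Assumption~\ref{ass:B}. If a search has no solution, the output is $0$.

\textbf{Stage 1: Pilot Baseline.} If $s\le c_0T/2$, let $\tilde f$ be the baseline returned by \eqref{eq:cd} with $\lambda_s=\lceil s/c_0\rceil^4$ and $\lambda_1=C_1$. Otherwise let $\tilde f$ be any affine sequence such that $|(\Psi(b-\tilde f))_t|\le C_1$ on at least $T-s$ days. Let $p$ interpolate $\tilde f$ linearly between knots that include $1$ and $T$ and are between $s$ and $2s$ apart. Put $y=\Psi(b-p)$.

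\textbf{Stage 2: Baseline Tracking.} Cut the days into \emph{blocks} of between $m$ and $2m$ consecutive days. Split each block into \emph{cells} according to the value of $\lfloor a_t/\delta^2\rfloor$. For a cell $\Gamma$ and a level $\ell\in\delta^2\Z$, let
\[
N_\Gamma(\ell,r)=\#\{t\in\Gamma:|y_t-\ell|\le r\}.
\]
Such counts are classical in mode estimation \citep{chernoff}. Call $\ell$ a \emph{core} of $\Gamma$ if
\[
N_\Gamma(\ell,2\delta)>\tfrac12N_\Gamma(\ell,\tfrac12).
\]
Call $\ell$ \emph{admissible} for $\Gamma$ if it has both of the following properties:
\begin{itemize}
\item $\ell$ is a core, or $N_\Gamma(\ell,\frac12)=0$;
\item no core $\ell'$ has $|\ell'-\ell|\in J$.
\end{itemize}
For a correction $q\in\R^T$, let $\ell_\Gamma(q)$ be $a_jq_i$ rounded to $\delta^2\Z$, where $j$ is the first day of $\Gamma$ and $i$ is the first day of its block. The residual on $t\in\Gamma$ is $z_t(q)=y_t-\ell_\Gamma(q)$, and $q$ \emph{fits} day $t$ if $|z_t(q)|\le2\delta$. Let $\hat q$ minimize $\|L(p+q)\|_2$ subject to:
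\begin{enumerate}
\item[(F1)] $q\in(T^{-3}\Z)^T$, $\|q\|_\infty\le C_2$ and $\|\nabla q\|_\infty\le C_2/s$;
\item[(F2)] $q$ fits at least $T/2$ days;
\item[(F3)] in each block, $q$ fits at least two thirds of the days, or $\ell_\Gamma(q)$ is admissible for every cell $\Gamma$.
\end{enumerate}
Put $\hat z=z(\hat q)$.

\textbf{Stage 3: Screening and Thresholding.} Let $D=\lceil n/\kappa\rceil+n+1$, let $W_t$ be the set of days within distance $D$ of $t$, and define the seminorm
\[
Q_t(z)=\min\{\|Au\|_2:\ u=z\text{ on }W_t\}.
\]
A block is \emph{busy} if $|\hat z_t|>\frac12$ on more than half of its days. \emph{Flag} day $t$ if $t>T-D$, or $W_t$ meets a busy block, or
\begin{equation}\label{eq:screen}
Q_t(\hat z)>\sigma\sqrt{2\log T}+\tfrac12(1-\vartheta)d .
\end{equation}
The output $\widehat{\mathrm{sg}}_t$ is $\sign(\hat z_t)$ if $t$ is flagged and $|\hat z_t|>\frac12$, and is $0$ otherwise. Appendix~\ref{app:time} bounds the running time.

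\section{Theoretical Guarantees}

We first analyze the convex program, which also supplies the pilot. We then prove that $\beta^*$ is sufficient, and finally that it is necessary.

\subsection{Notation and the profiled problem}

Let $T\ge3$ and
\[
S_\lambda=(I+\lambda_sL^\top L)^{-1},\quad P=I-S_\lambda,\quad B=A^\top A,\quad H=A^\top S_\lambda A,\quad G=B-H=A^\top PA .
\]
For fixed $x'$, the best baseline in \eqref{eq:cd} is $S_\lambda(b-Ax')$, and the remaining objective is $\|P^{1/2}(b-Ax')\|_2^2+\lambda_1\|x'\|_1$ \citep[Lemma~1]{forouhesh}. With $\zeta=A^\top P(f+\eps)$, the vector $x+\Delta$ is therefore a minimizer if and only if
\begin{equation}\label{eq:kkt}
G\Delta=\zeta-\tfrac{\lambda_1}{2}\tau\quad\text{for some }\tau\in\partial\|x+\Delta\|_1 .
\end{equation}
By strict convexity of the squared norm, all minimizers share the same $PA\Delta$, and hence the same $\tau$.

We use two standard facts about a standard Gaussian vector $Z$. Each coordinate satisfies $\mathbb P(|Z_1|>r)\le e^{-r^2/2}$. A $1$-Lipschitz function of $Z$ exceeds its mean by $r$ with probability at most $e^{-r^2/2}$. The letters $c,C$ denote positive constants that may change from line to line.

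The next two lemmas are proved in Appendix~\ref{app:lemmas}. The first is the weighting argument of \citet{combes}; see also \citet{demko}. The second is a discrete form of the equivalent-kernel bounds for splines \citep{silverman}.

\begin{lemma}[Exponential weights]\label{lem:weights}
Let $F\succeq\kappa I$ be a symmetric matrix indexed by a set of days, and let $\theta>0$ satisfy $\max_i\sum_j|F_{ij}|(e^{\theta|i-j|}-1)\le\kappa/2$. For a day $t$, let $w$ be the diagonal matrix with entries $w_j=e^{-\theta|j-t|}$. Then, for all $u,i,j$,
\[
\langle w^2u,Fu\rangle\ge\tfrac\kappa2\|wu\|_2^2,\qquad
\|wu\|_2\le\tfrac2\kappa\|wFu\|_2,\qquad
|(F^{-1})_{ij}|\le\tfrac2\kappa e^{-\theta|i-j|}.
\]
\end{lemma}

\begin{lemma}[Locality of the smoother]\label{lem:smoother}
Let $1\le\lambda_s\le T^4$ and $h=\lceil\lambda_s^{1/4}\rceil$. Let $R_h$ be the largest Euclidean norm of $Lf$ on $h$ consecutive days. With absolute constants,
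\[
|(S_\lambda)_{tj}|\le\frac Ch\,e^{-c|t-j|/h},\qquad \|Pf\|_\infty\le Ch^{3/2}R_h .
\]
\end{lemma}

\subsection{Theorem 1: Support recovery and baseline error for the convex program}

Let $E$ be the calendar, meaning the set of non-zero columns of $A$, and let $S\subseteq E$. Take $\lambda_s,h,R_h$ as in Lemma~\ref{lem:smoother}, and let $k$ be the largest number of shocks on $h$ consecutive days.

\begin{assumption}\label{ass:A}
One of the following holds, with $\kappa>0$ and $\gamma\in(0,1]$.
\begin{enumerate}
\item[(I)] \textbf{Incoherence.} $G_{SS}\succeq\kappa I$ and $\max_{j\notin S}\|G_{SS}^{-1}G_{Sj}\|_1\le1-\gamma$. These are conditions (A3)--(A4) of \citet{forouhesh}.
\item[(II)] \textbf{Stability and local sparsity.} $B_{EE}\succeq\kappa I$ and $k\le c_0h$. In this case we set $\gamma=1$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Recovery without the factor $\sqrt s$]\label{thm:convex}
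There are positive constants $c_0\le1$, $C_0$ and $C$, depending only on $n$ and $\kappa$, with the following property. Let Assumption~\ref{ass:A} hold, let $\|Lf\|_2\le R$, and let $\lambda_1>0$ satisfy
\[
\lambda_1\ge\frac4\gamma\bigl(2\sigma\sqrt{\log T}+\mu\bigr),\qquad
\mu=\min\bigl\{\sqrt{\lambda_s}\,R,\ C_0h^{3/2}R_h\bigr\}.
\]
Then, with probability at least $1-3/T$:
\begin{enumerate}
\item[(a)] \textbf{Shock error.} The minimizer of \eqref{eq:cd} is unique, $\|\hat x-x\|_\infty\le C\lambda_1$, and $\|\hat x-x\|_1\le C|S|\lambda_1$. Under (I), also $\supp(\hat x)\subseteq S$.
\item[(b)] \textbf{Signs.} If $\min_{j\in S}|x_j|>2C\lambda_1$, then zeroing the entries of $\hat x$ of magnitude at most $C\lambda_1$ gives the signs of $x$. Under (I), no zeroing is needed.
\item[(c)] \textbf{Baseline.} $\|\hat f-f\|_\infty\le C\lambda_1$ and, with $d_{\mathrm{eff}}=\operatorname{tr}(S_\lambda^2)$,
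\[
\|\hat f-f\|_2\le\sqrt{\lambda_s}\,R+C\lambda_1\sqrt{|S|\,k/h}+\sigma\bigl(\sqrt{d_{\mathrm{eff}}}+\sqrt{2\log T}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1 (bias and noise).} Since $P^2\preceq P\preceq\lambda_sL^\top L$, we have $\|Pf\|_2\le\sqrt{\lambda_s}R$. Together with Lemma~\ref{lem:smoother} and \eqref{eq:banded}, this shows that $\mu$ bounds both $\|Pf\|_\infty$ and $\|A^\top Pf\|_\infty$ when $C_0$ is large. Each of the inequalities
\[
\|A^\top P\eps\|_\infty\le2\sigma\sqrt{\log T},\quad
\|S_\lambda\eps\|_\infty\le2\sigma\sqrt{\log T},\quad
\|S_\lambda\eps\|_2\le\sigma\bigl(\sqrt{d_{\mathrm{eff}}}+\sqrt{2\log T}\bigr)
\]
fails with probability at most $1/T$. Assume all three. Then $\|\zeta\|_\infty\le\gamma\lambda_1/4$.

\emph{Step 2 (weights).} The matrix $B$ is banded with bounded entries. By Lemma~\ref{lem:weights} with a constant $\theta$, every principal submatrix $F\succeq\kappa I$ of $B$ satisfies
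\begin{equation}\label{eq:inv}
\|F^{-1}\|_{\infty\to\infty}\le C .
\end{equation}
The entries of $H$ and $S_\lambda A$ obey the kernel bound of Lemma~\ref{lem:smoother}, with constants depending on $n$. Now take $\theta=c'/h$ with $c'$ small. For principal submatrices of $B$ or $G$, the sum in Lemma~\ref{lem:weights} is at most $Cc'\le\kappa/2$. The weights centered at any day $t$ satisfy
\begin{equation}\label{eq:w}
\sum_jw_j^2\le Ch,\qquad\sum_{j\in S}w_j^2\le Ck,\qquad
|(Hu)_t|+|(S_\lambda Au)_t|\le\frac Ch\sum_jw_j^2|u_j| .
\end{equation}

\emph{Step 3 (case (I)).} Let $x+\Delta$ solve the problem restricted to $S$, so that $\|(G\Delta)_S\|_\infty\le(\frac\gamma4+\frac12)\lambda_1$. For $j\notin S$, the witness calculation of \citet{wainwright} and \citet{forouhesh} gives
\[
|\zeta_j-(G\Delta)_j|\le\tfrac\gamma4\lambda_1+(1-\gamma)\bigl(\tfrac\gamma4+\tfrac12\bigr)\lambda_1=\tfrac{\lambda_1}2\bigl(1-\tfrac{\gamma^2}2\bigr).
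\]
So \eqref{eq:kkt} holds with $|\tau_j|<1$ off $S$. As $G_{SS}\succ0$, the vector $x+\Delta$ is the unique minimizer.

Lemma~\ref{lem:weights} applied to $G_{SS}$ gives $\|w\Delta\|_2\le C\lambda_1\sqrt h$ for every center $t$. By \eqref{eq:w} and Cauchy--Schwarz, $\|H\Delta\|_\infty\le C\lambda_1$. Now $B_{SS}\Delta_S=(G\Delta+H\Delta)_S$ and $B_{SS}\succeq G_{SS}\succeq\kappa I$, so \eqref{eq:inv} applies. Since $\Delta$ is supported on $S$, we obtain
\begin{equation}\label{eq:three}
\|\Delta\|_\infty\le C\lambda_1,\qquad\|\Delta\|_1\le C|S|\lambda_1,\qquad\max_t\sum_jw_j^2|\Delta_j|\le Ck\lambda_1 .
\end{equation}

\emph{Step 4 (case (II)).} Every minimizer vanishes off $E$, so we restrict all shock vectors to $E$. For $\|r\|_\infty\le\lambda_1/8$, let $\Delta(r)$ minimize the strongly convex function
\[
\Delta^\top B\Delta-2\langle\zeta+r,\Delta\rangle+\lambda_1\|x+\Delta\|_1 .
\]
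It depends continuously on $r$ and satisfies $B\Delta=\zeta+r-\frac{\lambda_1}2\tau$ with $\tau\in\partial\|x+\Delta\|_1$. By \eqref{eq:inv}, $\|\Delta\|_\infty\le C\lambda_1$. We have $\|\zeta+r\|_\infty\le3\lambda_1/8$, and $\tau_j\Delta_j=|\Delta_j|$ off $S$. Lemma~\ref{lem:weights} therefore yields
\[
0\le\langle w^2\Delta,B\Delta\rangle\le\frac{7\lambda_1}8\sum_{j\in S}w_j^2|\Delta_j|-\frac{\lambda_1}8\sum_{j\notin S}w_j^2|\Delta_j| .
\]
The same holds with $w=I$. Hence $\Delta(r)$ satisfies \eqref{eq:three}. By \eqref{eq:w}, $\|H\Delta(r)\|_\infty\le C\lambda_1k/h\le\lambda_1/8$ when $c_0$ is small. Brouwer's theorem gives an $r$ with $r=H\Delta(r)$, and this $\Delta(r)$ satisfies \eqref{eq:kkt}.

For uniqueness, note that $|\tau_j|=1$ forces $|(B\Delta)_j|\ge\lambda_1/8$. By \eqref{eq:three}, this happens for at most $C|S|$ indices, and these indices contain the support of every minimizer. Also $|S|\le2kT/h\le2c_0T$. If $u$ is the difference of two minimizers, then $PAu=0$, so $Au$ is affine. For small $c_0$ it has at most $T/3$ non-zero entries. Hence $Au=0$ and $u=0$.

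\emph{Step 5 (conclusions).} Parts (a) and (b) follow from Steps 3 and 4. For (c), write $\hat f-f=-Pf+S_\lambda\eps-S_\lambda A\Delta$. Step~1 bounds the first two terms. By \eqref{eq:w} and \eqref{eq:three}, $\|S_\lambda A\Delta\|_\infty\le C\lambda_1k/h$. By the kernel bound, $\|S_\lambda A\Delta\|_1\le C|S|\lambda_1$. The product of these two bounds controls $\|S_\lambda A\Delta\|_2^2$.
\end{proof}

\begin{remark}[Size of the gain]
Fix $\sigma,\lambda_s,\gamma,\kappa$, and consider a seasonal baseline with shocks on a fixed fraction of the days. Then $R\asymp\sqrt T$ and $R_h=O(1)$. Condition \eqref{eq:old} asks for shocks of order $T$, whereas Theorem~\ref{thm:convex} asks for order $\sqrt{\log T}$. For a stable operator and an arbitrary support of size $s\le c_0T/2$, case (II) with $h=\lceil s/c_0\rceil$ gives recovery at order $\sigma\sqrt{\log T}+Rs^{3/2}$. This is the order of $\beta^*$. We have not tracked the dependence of $C$ on $\kappa$.
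\end{remark}

\subsection{Theorem 2: Recovery above the threshold}

From here on $T\to\infty$, and $A$, $s$, $\sigma\ge0$, $R\ge0$ and $\beta>0$ may depend on $T$.

\begin{assumption}\label{ass:B}
The following hold for fixed $n$ and fixed $\kappa,\alpha>0$.
\begin{enumerate}
\item[(B1)] \textbf{Stability.} $A$ satisfies \eqref{eq:banded} and $A^\top A\succeq\kappa I$.
\item[(B2)] \textbf{Non-degenerate inverse step response.} $|a_t|\ge\alpha$ on all but at most $1/\alpha$ days.
\item[(B3)] \textbf{Sparsity.} $s\to\infty$ and $s\le(\frac12-\alpha)T$.
\end{enumerate}
\end{assumption}

Under (B1), Lemma~\ref{lem:weights} and the identity $\Psi=B^{-1}A^\top$ give
\begin{equation}\label{eq:psi}
|\Psi_{tj}|\le Ce^{-c|t-j|},\qquad\text{and hence}\qquad|(\Psi u)_t-a_tu_t|\le C\|\nabla u\|_\infty .
\end{equation}
We also have $\sqrt\kappa\le d\le1$, and $1\le v,K\le C$ because $|\Psi_{11}|\ge1$.

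\begin{theorem}[Sharp sufficient condition]\label{thm:upper}
Let Assumption~\ref{ass:B} hold and fix $\eta>0$. If $\beta\ge(1+\eta)\beta^*$, the estimator of \S\ref{sec:estimator} satisfies
\[
\sup_{(f,x)\in\Theta(s,R,\beta)}\mathbb P\bigl(\widehat{\mathrm{sg}}\ne\sign(x)\bigr)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
After rescaling, $\beta=1$ and $\beta_1,\beta_2,\beta_3\le\vartheta<1$. In particular,
\[
\sigma\le(2\log T)^{-1/2}\le\delta^2,\qquad Rs^{3/2}\le1,\qquad\delta\to0,\qquad m\to\infty .
\]
All estimates below are for large $T$ and are uniform over $\Theta(s,R,1)$.

\emph{Step 1 (noise events).} Put $\xi=\Psi\eps$. Call day $t$ \emph{loud} if $|\xi_t|>\delta$, and \emph{quiet} otherwise. Call a block \emph{crowded} if at least a quarter of its days are shocks. Crowded blocks cover at most $4s$ days. Let $U$ be the set of days within distance $D$ of a shock, of a crowded block, or of day $T$. Then $|U|\le Cs$. For a cell $\Gamma$, let
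\[
\Gamma_r=\{t\in\Gamma:|x_t-r|\le\tfrac12-2\delta\}.
\]
The sets $U$ and $\Gamma_r$ are deterministic. With probability $1-o(1)$:
\begin{enumerate}
\item[(E1)] $\|\xi\|_\infty\le C$ and $\max_{t\in U}|\xi_t|\le\vartheta/2+\delta$.
\item[(E2)] $Q_t(\xi)\le\sigma\sqrt{2\log T}+2\delta$ for all $t$, and $Q_t(\xi)\le\sigma\sqrt{2\log s}+2\delta$ for $t\in S$.
\item[(E3)] In each block, at most a fraction $\delta$ of the days are loud.
\item[(E4)] For each cell $\Gamma$ of a crowded block and each $r\in\delta^2\Z\cap[-1,1]$, at most a third of the days of $\Gamma_r$ are loud.
\end{enumerate}
This is trivial if $\sigma=0$, so let $\sigma>0$. Each $\xi_t$ has variance at most $v^2\sigma^2$. Thus (E1) follows from a union bound, since $v\sigma\sqrt{2\log s}\le\vartheta/2$ and $\delta/\sigma\to\infty$. The variable $Q_t(\xi)$ is the norm of the projection of $\eps$ onto the span of the rows of $\Psi$ indexed by $W_t$. Its mean is at most $\sigma\sqrt{2D+1}\le\delta$, so concentration and a union bound give (E2).

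If (E3) fails in a block $\cB$, then $\|\xi_\cB\|_2^2>\delta^3|\cB|$. This norm has mean at most $\sigma\sqrt{|\cB|/\kappa}$ and is $\sigma/\sqrt\kappa$-Lipschitz in $\eps/\sigma$. The probability is therefore at most $\exp(-c\delta^3m/\sigma^2)\le\exp(-cs^{3/8}\log T)=o(1/T)$. For (E4), Markov's inequality bounds the failure probability of one pair $(\Gamma,r)$ by $3\exp(-c\delta^{-2})$. There are $O(\delta^{-2})$ crowded blocks, each with $O(\delta^{-2})$ cells, and so $O(\delta^{-6})$ pairs. The rest of the proof is deterministic on (E1)--(E4) and the event of Theorem~\ref{thm:convex}.

\emph{Step 2 (the pilot).} We claim that $\|\tilde f-f\|_\infty\le C$. If $s\le c_0T/2$, this is Theorem~\ref{thm:convex}(c) in case (II), because $k\le s\le c_0h$ and $h^{3/2}R\le C$.

Otherwise $RT^{3/2}\le C$, so $f$ is uniformly within $C$ of an affine sequence $f_0$. By (E1) and \eqref{eq:psi}, $f_0$ passes the test of Stage~1 on all free days. Let $\tilde f$ be any solution, and let $u=\tilde f-f_0$ have slope $\rho$. Then $|(\Psi u)_t|\le2C_1$ on at least $T-2s\ge2\alpha T$ days. By (B2) and \eqref{eq:psi}, $|u_t|\le C(1+|\rho|)$ on at least $\alpha T$ days. Two of these are at least $\alpha T-1$ apart. So $|\rho|\le C/T$ and $\|u\|_\infty\le C$, which proves the claim.

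Linear interpolation of $f$ at the knots changes its increments by at most $R\sqrt{2s}\le C/s$. Interpolation of $\tilde f-f$ gives a bounded sequence with increments at most $C/s$. Hence $\|f-p\|_\infty\le C$ and $\|\nabla(f-p)\|_\infty\le C/s$.

Let $q^\circ$ be $f-p$ rounded to the grid $T^{-3}\Z$. It satisfies (F1) for large $C_2$, and
\begin{equation}\label{eq:rough}
\|L(p+q^\circ)\|_2\le R+2T^{-5/2}.
\end{equation}
A vector $q$ satisfying (F1) varies by $O(\delta^2)$ on a block, so
\begin{equation}\label{eq:level}
\ell_\Gamma(q)=a_tq_t+O(\delta^2)\qquad(t\in\Gamma).
\end{equation}
Write $\ell^\circ=\ell_\Gamma(q^\circ)$ when the cell is clear. From $y=x+\xi+\Psi(f-p)$, \eqref{eq:psi} and \eqref{eq:level},
\begin{equation}\label{eq:cell}
y_t=\ell^\circ+x_t+\tilde\xi_t,\qquad\tilde\xi_t=\xi_t+O(\delta^2).
\end{equation}
Thus $|\tilde\xi_t|\le2\delta$ on quiet days. By (E1), $|\tilde\xi_t|\le\frac12-4\delta$ on crowded blocks.

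\emph{Step 3 (location of the cores).} Every cell $\Gamma$ of a crowded block has two properties.
\begin{enumerate}
\item[(i)] If $\Gamma$ contains a free day, then $\ell^\circ$ is a core. Otherwise $N_\Gamma(\ell^\circ,\frac12)=0$.
\item[(ii)] No core $\ell$ has $|\ell-\ell^\circ|\in J$.
\end{enumerate}
For (i), \eqref{eq:cell} shows that the days counted by $N_\Gamma(\ell^\circ,\frac12)$ are exactly the free days, which form $\Gamma_0$. By (E4), at least two thirds of them are counted by $N_\Gamma(\ell^\circ,2\delta)$.

For (ii), let $r=\ell-\ell^\circ$ with $|r|\in J$. Each $x_t$ is zero or has magnitude at least $1$, so $|x_t-r|>4\delta$. If $|y_t-\ell|=|x_t-r+\tilde\xi_t|\le2\delta$, then $t$ is loud and lies in $\Gamma_r$. Hence $N_\Gamma(\ell,2\delta)\le|\Gamma_r|/3$. On the other hand, every quiet day of $\Gamma_r$ has $|y_t-\ell|\le\frac12$, so $N_\Gamma(\ell,\frac12)\ge2|\Gamma_r|/3$. Thus $\ell$ is not a core.

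By (i) and (ii), the levels of $q^\circ$ are admissible in crowded blocks. Moreover $q^\circ$ fits every quiet free day. By (E3), it fits at least two thirds of each uncrowded block, and at least $(\frac12+\alpha-\delta)T$ days in total. So $q^\circ$ is feasible. Put $g=\hat q-q^\circ$. By optimality of $\hat q$, \eqref{eq:rough} and (F1),
\begin{equation}\label{eq:g}
\|Lg\|_2\le2R+4T^{-5/2},\qquad\|\nabla g\|_\infty\le2C_2/s .
\end{equation}

\emph{Step 4 (where the two baselines can differ).} Write $\hat\ell=\ell_\Gamma(\hat q)$. Call a cell \emph{regular} if it contains a day with $|a_t|\ge\alpha$. The other cells cover at most $1/\alpha$ days. Call a block \emph{locked} if $|\hat\ell-\ell^\circ|\le4\delta$ in at least one of its regular cells. By \eqref{eq:level} and \eqref{eq:cell}, for a constant $C_3$,
\begin{equation}\label{eq:locked}
|g_t|\le C_3\delta\quad\text{and}\quad\hat z_t=x_t+\xi_t+O(\delta)\qquad\text{throughout a locked block.}
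\end{equation}
We record two consequences of the definitions.
\begin{enumerate}
\item[(iii)] If $\hat q$ and $q^\circ$ fit a common day in a regular cell, then its block is locked.
\item[(iv)] If $q$ fits two thirds of a block, then $\ell_\Gamma(q)$ is a core of some regular cell $\Gamma$ of that block.
\end{enumerate}
The first is the triangle inequality. For the second, since $m\to\infty$, the vector $q$ fits more than half of the days of some regular cell.

Say that \emph{thresholding is correct} at $t$ if $\sign(\hat z_t)\mathbf 1\{|\hat z_t|>\frac12\}=\sign(x_t)$. Let $\omega=(1+\vartheta)/(2K)$.

\smallskip
\noindent\textbf{Claim.} \emph{Suppose an unlocked block contains a day with $|g_t|<\omega$. Then the block is crowded, its regular cells consist of shocks, and thresholding is correct on all its days.}
\smallskip

By \eqref{eq:level} and \eqref{eq:g}, each cell of the block has $|\hat\ell-\ell^\circ|\le K\omega+O(\delta^2)<1-4\delta$. Call a cell \emph{displaced} if $|\hat\ell-\ell^\circ|\in J$. Since the block is unlocked, all its regular cells are displaced.

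Suppose that $\hat q$ fits two thirds of the block. If the block is crowded, (iv) contradicts (ii). If it is uncrowded, then $q^\circ$ also fits two thirds of it, so the two vectors fit at least $m/3$ common days and (iii) locks the block. Both cases are impossible. By (F3), every level $\hat\ell$ in the block is therefore admissible.

Admissibility implies that $\ell^\circ$ is not a core of any displaced cell. By (iv), $q^\circ$ does not fit two thirds of the block, so the block is crowded. By (i), displaced cells consist of shocks. By (ii), $\hat\ell$ is not a core of a displaced cell either. Admissibility then gives $|\hat z_t|>\frac12$ on that cell. There we also have
\[
\sign(x_t)\,\hat z_t\ge1-|\tilde\xi_t|-|\hat\ell-\ell^\circ|>-\tfrac12 ,
\]
so $\hat z_t$ has the sign of $x_t$. In a cell that is not displaced, $|\hat z_t-x_t|\le\vartheta/2+O(\delta)<\frac12$ by (E1). This proves the claim.

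\emph{Step 5 (the difference never reaches $\omega$).} Call day $t$ \emph{small} if $|g_t|\le C_3\delta$, \emph{large} if $|g_t|\ge\omega$, and \emph{intermediate} otherwise. By \eqref{eq:locked} and the claim, at most $s+1/\alpha$ days are intermediate. By (F2) and Step~3, $\hat q$ and $q^\circ$ fit at least $(\alpha-\delta)T$ common days. By (iii), at least $\alpha T/2\ge\alpha s$ days are small.

Suppose that a large day exists, and consider the maximal intervals without large days. Each is adjacent to a large day. If such an interval contains a small day, then by \eqref{eq:g} it contains at least $cs$ intermediate days. So only $O(1)$ intervals contain small days, and one of them contains at least $cs$ small days.

Let $t$ be a large day adjacent to this interval. By reflection we may assume that it lies on the right. Let $t_2$ be the last small day of the interval. Choose a small day $t_1$ of the interval such that $[t_1,t_2]$ contains exactly $\lceil\sqrt\delta\,s\rceil+1$ small days. Then
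\[
t_2-t_1\ge\sqrt\delta\,s,\qquad t-t_1\le s+1/\alpha+\sqrt\delta\,s+2=(1+o(1))s .
\]
Linear extrapolation from $t_1$ and $t_2$ gives
\[
g_t=g_{t_2}+\frac{t-t_2}{t_2-t_1}(g_{t_2}-g_{t_1})+\sum_{t_1<j<t}\pi_j(Lg)_j,\qquad
\pi_j=\begin{cases}(t-t_2)\dfrac{j-t_1}{t_2-t_1},&j\le t_2,\\[6pt] t-j,&j\ge t_2.\end{cases}
\]
This identity is checked on affine sequences and on the sequences $(\cdot-j)_+$, which together span all sequences on $[t_1,t]$. Since $0\le\pi_j\le t-j$, we have $\sum_j\pi_j^2\le(t-t_1)^3/3$. By Cauchy--Schwarz and \eqref{eq:g},
\[
|g_t|\le O(\sqrt\delta)+(1+o(1))\frac{(2R+4T^{-5/2})s^{3/2}}{\sqrt3}
=\frac{\beta_3}K+o(1)\le\frac\vartheta K+o(1)<\omega .
\]
This is a contradiction. Hence $\|g\|_\infty<\omega$, and the claim applies to every unlocked block.

Three facts follow. Every unlocked block is busy, by the claim. Every uncrowded block is locked, and it is not busy because $\hat z_t=O(\delta)$ on its quiet free days. Finally, thresholding is correct on all of $U$, by the claim on unlocked blocks and by \eqref{eq:locked} and (E1) on locked blocks. It remains to show that all shocks are flagged and that no day outside $U$ is flagged.

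\emph{Step 6 (screening).} We have $Q_t(u)\le C\max_{j\in W_t}|u_j|$. If $t\notin U$, then $t\le T-D$, the vector $x$ vanishes on $W_t$, and $W_t$ meets only uncrowded blocks. By \eqref{eq:locked} and (E2), $Q_t(\hat z)\le\sigma\sqrt{2\log T}+O(\delta)$. So $t$ is not flagged.

Now let $t\le T-D$ be a shock such that $W_t$ meets no busy block. All other shocks are flagged by definition. We first show that $Q_t(x)\ge d$. Suppose that $u=x$ on $W_t$ and $\|Au\|_2<d\le1$. Then $\|u\|_2^2<1/\kappa$, so $W_t$ contains fewer than $1/\kappa$ shocks. Let $V$ be the set of those shocks that are connected to $t$ by a chain of shocks in $W_t$ with gaps at most $n$. The set $V$ lies within distance $n/\kappa$ of $t$. Hence $V\subseteq[1,T-n]$, and every other non-zero entry of $u$ is more than $n$ days from $V$. Let $u_V$ equal $u$ on $V$ and zero elsewhere. Then $Au_V$ and $A(u-u_V)$ have disjoint supports, so $\|Au\|_2\ge\|Au_V\|_2\ge d$. This is a contradiction.

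The window $W_t$ meets only locked blocks. Using \eqref{eq:locked}, (E2) and $\beta_1\le\vartheta$,
\[
Q_t(\hat z)\ge d-\sigma\sqrt{2\log s}-O(\delta)\ge\sigma\sqrt{2\log T}+(1-\vartheta)d-O(\delta).
\]
So \eqref{eq:screen} holds and $t$ is flagged.
\end{proof}

\begin{remark}[Kernels and calendars]
Let $A$ be convolution with a fixed normalized kernel whose polynomial $\phi(z)=\sum_k\phi_kz^k$ has no zero in $|z|\le1$. Then (B1) and (B2) hold, since the coefficients of $1/\phi$ are summable and $a_t\to1/\phi(1)$. By the Enestr\"om--Kakeya theorem, this covers every positive strictly decreasing kernel, including the impulse and exponential families of \citet{forouhesh}. Restricting shocks to a calendar only shrinks $\Theta$. Theorem~\ref{thm:upper} therefore also applies when columns of an operator satisfying (B1)--(B2) are switched off, with $\beta^*$ computed from the full operator.
\end{remark}

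\subsection{Theorem 3: Impossibility below the threshold}

Call $A$ \emph{periodic} if it is the leading $T\times T$ corner of a fixed infinite array with $A_{t+\nu,j+\nu}=A_{tj}$ for some $\nu\ge1$. Convolutions have $\nu=1$, and kernels that depend on the day of the week have $\nu=7$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $A$ be periodic and satisfy (B1) for every $T$. Assume (B3) and fix $\eta\in(0,1)$. If $0<\beta\le(1-\eta)\beta^*$, then
\[
\liminf_{T\to\infty}\ \inf_{\widetilde{\mathrm{sg}}}\ \sup_{(f,x)\in\Theta(s,R,\beta)}\mathbb P\bigl(\widetilde{\mathrm{sg}}\ne\sign(x)\bigr)\ge\frac12 ,
\]
where the infimum is over all estimators.
\end{theorem}

\begin{proof}
Passing to subsequences, we may assume that $\beta\le(1-\eta)\beta_i$ for a fixed $i\in\{1,2,3\}$. Constants may now depend on $\nu$ and $\eta$.

\emph{Step 1 (independent slots).} Let $u$ be supported on an interval of bounded length, let $Au$ denote its untruncated response, and let $x^0$ be supported within $\supp(u)$. Suppose that $x^0$ and $x^0+\beta u$ have different sign patterns. Cut the days into slots of a bounded length $D'$, divisible by $\nu$, so that each slot contains a translate of $u$ by a multiple of $\nu$ together with its response. Take $f=0$. In each of $N$ slots, independently place $x^0+\beta u$ with probability $\pi$ and $x^0$ otherwise.

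The slots are independent experiments. The best probability of identifying all of them is $(1-\rho)^N\le e^{-N\rho}$, where $\rho$ is the Bayes error in one slot. The Bayes test thresholds a unit-variance Gaussian statistic whose mean is $0$ or $\beta\|Au\|_2/\sigma$. Suppose that $\beta\|Au\|_2/\sigma\le r_0+r_1$. Considering whether the threshold is below or above $r_0$ gives
\begin{equation}\label{eq:bayes}
\rho\ge\min\bigl\{(1-\pi)\bar\Phi(r_0),\ \pi\bar\Phi(r_1)\bigr\},
\end{equation}
where $\bar\Phi$ is the standard Gaussian upper tail. Recall that $M\bar\Phi(c\sqrt{2\log M})\to\infty$ as $M\to\infty$, for fixed $0<c<1$.

\emph{Step 2 ($i=1$).} Let $u$ attain the minimum defining $d$. It has at most $1/\kappa$ non-zero entries. Groups of entries more than $n$ days apart have disjoint responses, so by minimality its support has diameter at most $n/\kappa$. Take $x^0=0$, $N=\lfloor T/D'\rfloor$ and $\pi=s/(2T)$. The number of shocks has mean at most $s/2$ and variance $O(s)$, so the prior gives $\Theta$ mass $1-o(1)$. With $r_0=(1-\eta)\sqrt{2\log T}$ and $r_1=(1-\eta)\sqrt{2\log s}$, inequality \eqref{eq:bayes} gives $N\rho\to\infty$. The minimax error tends to $1$.

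\emph{Step 3 ($i=2$).} Let row $t$ of $\Psi$ have norm $v$. By causality, this row is only padded with zeros when the horizon is doubled. On the doubled horizon, $\Psi\Psi^\top e_t/v^2$ equals $1$ at $t$ and has a response of norm $1/v$. By \eqref{eq:psi}, it decays exponentially away from $t$. Truncating it to a bounded interval gives a vector $u$ with $u_t=1$ and $\|Au\|_2\le(1+\eta)/v$.

Let $x^0$ equal $\beta(1+\|u\|_\infty)$ on $\supp(u)\setminus\{t\}$ and zero elsewhere. Take $N=\lfloor s/D'\rfloor$ and $\pi=\frac12$. This prior is supported on $\Theta$. With $r_0=r_1=(1-\eta^2)\sqrt{2\log s}$, we again obtain $N\rho\to\infty$.

\emph{Step 4 ($i=3$).} The matrix $\Psi$ is lower triangular and periodic, so \eqref{eq:psi} gives $|a_{t+\nu}-a_t|\le Ce^{-ct}$. Hence some $t_0\le C$ has $|a_{t_0}|\ge(1-\eta/2)K$. Let $l=\lfloor s-\sqrt s\rfloor$ and
\[
g_t=\sum_{j=2}^{l}(j-1)(j-t)_+ .
\]
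Then $g$ vanishes from day $l$ onward, and $\|Lg\|_2^2=g_1=\|g\|_\infty=(1+o(1))s^3/3$. Also $g_t=(1+o(1))g_1$ for $t\le t_0$. Let $u$ equal $\Psi g$ on $[1,s]$ and zero afterward. By \eqref{eq:psi}, $\|Au-g\|_2\le Cs^3e^{-c\sqrt s}=o(1)$. By causality, $u_{t_0}=(a_{t_0}+o(1))g_1$.

Rescale $u$ so that $\|LAu\|_2=2R$. Then $|u_{t_0}|\ge(1-\eta/2-o(1))\beta_3\ge\beta$. Let $x^0$ equal $\beta+\|u\|_\infty$ on $[1,s]\setminus\{t_0\}$ and zero elsewhere. The pairs
\[
\bigl(\tfrac12Au,\ x^0\bigr)\qquad\text{and}\qquad\bigl(-\tfrac12Au,\ x^0+u\bigr)
\]
lie in $\Theta$, induce the same law of $b$, and have different signs at $t_0$. Every estimator errs with probability at least $\frac12$ on one of them.
\end{proof}

\begin{remark}[Interpretation]
Steps 2 and 3 use the known baseline $f=0$, and Step~4 does not use the noise. So $\beta^*$ is the larger of the known-baseline threshold and the noiseless threshold. For $A=I$,
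\[
\beta^*=\max\Bigl\{\sigma\bigl(\sqrt{2\log T}+\sqrt{2\log s}\bigr),\ \tfrac2{\sqrt3}Rs^{3/2}\Bigr\}.
\]
Formula \eqref{eq:betas} scales correctly with $A$, so it also applies to unnormalized kernels. For the kernel $(1,\varrho)$ with $0<\varrho<1$, we have $d=\sqrt{1+\varrho^2}$, $v\to(1-\varrho^2)^{-1/2}$ and $K=1$. Each of the three terms is then the largest for some $s$ and $R$.
\end{remark}

\begin{remark}[The fraction $\frac12$ in (B3) is optimal]
Let $s\ge\lceil T/2\rceil$. Write $Ma=u'+u''$, where $u'$ is supported on the first $\lceil T/2\rceil$ days and $u''$ on the rest. For large $M$, the pairs $(0,u')$ and $(M\mathbf 1,-u'')$ lie in $\Theta(s,0,\beta)$. They give the same law and differ in sign on day~1. Thus no shock size suffices.
\end{remark}

\section{Conclusion and Future Work}

For the stable periodic operators considered here, sign recovery in the CD model has a sharp threshold, and it can be attained in polynomial time without incoherence. The original convex program, suitably tuned and thresholded, reaches the right order when $s\le c_0T/2$. Tracking the baseline through clusters of shocks gives the right constant.

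\paragraph{Limitations.} The estimator of Theorem~\ref{thm:upper} needs $s$, $\beta$ and $\sigma$. Its error terms vanish slowly and its running time has high degree, so we make no claim about its practical performance. The lower bound allows shocks on every day, and a restrictive calendar may have a smaller threshold. The sharp constant is not established for bounded $s$.

\paragraph{Future Work.} Natural next questions are the exact threshold for a given sparse calendar, adaptation to unknown $s$ and $\beta$, and the effect of estimating the kernel.

\begin{thebibliography}{99}\small

\bibitem[Butucea et~al.(2018)]{butucea}
C.~Butucea, M.~Ndaoud, N.~A. Stepanova, and A.~B. Tsybakov. Variable selection with Hamming loss. \emph{Annals of Statistics}, 46, 2018.

\bibitem[Carpentier et~al.(2021)]{carpentier}
A.~Carpentier, S.~Delattre, E.~Roquain, and N.~Verzelen. Estimating minimum effect with outlier selection. \emph{Annals of Statistics}, 49, 2021.

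\bibitem[Chernoff(1964)]{chernoff}
H.~Chernoff. Estimation of the mode. \emph{Annals of the Institute of Statistical Mathematics}, 16, 1964.

\bibitem[Chernozhukov et~al.(2017)]{lava}
V.~Chernozhukov, C.~Hansen, and Y.~Liao. A lava attack on the recovery of sums of dense and sparse signals. \emph{Annals of Statistics}, 45, 2017.

\bibitem[Combes and Thomas(1973)]{combes}
J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Communications in Mathematical Physics}, 34, 1973.

\bibitem[Debarre et~al.(2021)]{debarre}
T.~Debarre, S.~Aziznejad, and M.~Unser. Continuous-domain formulation of inverse problems for composite sparse-plus-smooth signals. \emph{IEEE Open Journal of Signal Processing}, 2, 2021.

\bibitem[Demko et~al.(1984)]{demko}
S.~Demko, W.~F. Moss, and P.~W. Smith. Decay rates for inverses of band matrices. \emph{Mathematics of Computation}, 43, 1984.

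\bibitem[Donoho(1994)]{donoho}
D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 1994.

\bibitem[Forney(1972)]{forney}
G.~D. Forney. Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference. \emph{IEEE Transactions on Information Theory}, 18, 1972.

\bibitem[Forouhesh(2026)]{forouhesh}
M.~Forouhesh. Contextual deconvolution for variance-stable demand sensing: Kernel-modulated operators in promotional retail. arXiv:2607.25664, 2026.

\bibitem[Grasmair and Naumova(2016)]{grasmair}
M.~Grasmair and V.~Naumova. Conditions on optimal support recovery in unmixing problems by means of multi-penalty regularization. arXiv:1601.01461, 2016.

\bibitem[Ji and Jin(2012)]{jijin}
P.~Ji and J.~Jin. UPS delivers optimal phase diagram in high-dimensional variable selection. \emph{Annals of Statistics}, 40, 2012.

\bibitem[Jin et~al.(2014)]{graphlet}
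J.~Jin, C.-H. Zhang, and Q.~Zhang. Optimality of graphlet screening in high dimensional variable selection. \emph{Journal of Machine Learning Research}, 15, 2014.

\bibitem[Ke et~al.(2014)]{case}
Z.~T. Ke, J.~Jin, and J.~Fan. Covariate assisted screening and estimation. \emph{Annals of Statistics}, 42, 2014.

\bibitem[Kotekal and Gao(2024)]{kotekal}
S.~Kotekal and C.~Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

\bibitem[Lounici(2008)]{lounici}
K.~Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. \emph{Electronic Journal of Statistics}, 2, 2008.

\bibitem[Meinshausen and Yu(2009)]{meinshausen}
N.~Meinshausen and B.~Yu. Lasso-type recovery of sparse representations for high-dimensional data. \emph{Annals of Statistics}, 37, 2009.

\bibitem[Moradi et~al.(2025)]{moradi}
P.~Moradi, H.~Akbarinodehi, and M.~A. Maddah-Ali. Adversarial robustness of nonparametric regression. arXiv:2505.17356, 2025.

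\bibitem[Mou and Shi(2023)]{mou}
S.~Mou and J.~Shi. Compressed smooth sparse decomposition. \emph{INFORMS Journal on Data Science}, 2, 2023.

\bibitem[Roquain and Verzelen(2022)]{roquain}
E.~Roquain and N.~Verzelen. False discovery rate control with unknown null distribution: Is it possible to mimic the oracle? \emph{Annals of Statistics}, 50, 2022.

\bibitem[Silverman(1984)]{silverman}
B.~W. Silverman. Spline smoothing: The equivalent variable kernel method. \emph{Annals of Statistics}, 12, 1984.

\bibitem[Wainwright(2009)]{wainwright}
M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory}, 55, 2009.

\bibitem[Zhao and Wan(2023)]{zhao}
P.~Zhao and Z.~Wan. Robust nonparametric regression under poisoning attack. arXiv:2305.16771, 2023.

\bibitem[Zheng et~al.(2023)]{zheng}
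P.~Zheng, E.~Chouzenoux, and L.~Duval. PENDANTSS: Penalized norm-ratios disentangling additive noise, trend and sparse spikes. arXiv:2301.01514, 2023.

\end{thebibliography}

\appendix

\section{Proofs of the Two Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
The entries of $wFw^{-1}-F$ are bounded in magnitude by $|F_{ij}|(e^{\theta|i-j|}-1)$. By Schur's test, its spectral norm is at most $\kappa/2$. Hence
\[
\langle w^2u,Fu\rangle=\langle wu,(wFw^{-1})wu\rangle\ge\tfrac\kappa2\|wu\|_2^2 .
\]
Cauchy--Schwarz gives the second inequality. For the third, take $u=F^{-1}e_j$ and $t=i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smoother}]
\emph{Step 1 (interpolation).} For every integer $1\le h\le T$ and every $u\in\R^T$,
\begin{equation}\label{eq:interp}
h\|u\|_\infty^2+h^2\|\nabla u\|_2^2\le C\bigl(\|u\|_2^2+h^4\|Lu\|_2^2\bigr).
\end{equation}
To see this, first take all norms on one interval of $\max(h,2)$ days. Write $u$ as an affine sequence plus a remainder $r$ that vanishes on the first two days. Summation and Cauchy--Schwarz give $\|\nabla r\|_\infty\le Ch^{1/2}\|Lu\|_2$ and $\|r\|_\infty\le Ch^{3/2}\|Lu\|_2$. An affine sequence with mean $\bar u$ and slope $\rho$ has squared norm comparable to $h\bar u^2+h^3\rho^2$. These facts prove \eqref{eq:interp} on the interval. Now sum over intervals of bounded overlap that cover every pair of consecutive days.

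\emph{Step 2 (kernel bound).} Fix $j$. Let $w_t=e^{\theta(t-j)}$ with $\theta=\pm c/h$, let $u=wS_\lambda e_j$, and put $\mathcal E=\|u\|_2^2+\lambda_s\|Lu\|_2^2$. Pairing the equation $(I+\lambda_sL^\top L)w^{-1}u=e_j$ with $wu$ gives
\[
\|u\|_2^2+\lambda_s\langle L(w^{-1}u),L(wu)\rangle=u_j .
\]
We have $(L(w^{\pm1}u))_t=w_t^{\pm1}\bigl((Lu)_t+r^\pm_t\bigr)$, where
\[
r^\pm_t=\pm\sinh\theta\,(u_{t+1}-u_{t-1})+(\cosh\theta-1)(u_{t+1}+u_{t-1}).
\]
Since $\lambda_s\le h^4\le16\lambda_s$, inequality \eqref{eq:interp} gives $\sqrt{\lambda_s}\,\|r^\pm\|_2\le Cc\sqrt{\mathcal E}$. For small $c$, it follows that $\mathcal E/2\le u_j\le C\sqrt{\mathcal E/h}$. Hence $\mathcal E\le C/h$, and $\|u\|_\infty\le C/h$ by \eqref{eq:interp}. The two signs of $\theta$ give the kernel bound.

\emph{Step 3 (bias).} Fix $t$, and let $r$ be $f$ minus the affine sequence that agrees with $f$ at $t$ and at one neighbor of $t$. Summing second differences in groups of $h$ gives $|r_j|\le|j-t|\,(1+|j-t|/h)\sqrt h\,R_h$. Since $S_\lambda$ fixes affine sequences, $(Pf)_t=-(S_\lambda r)_t$. The kernel bound now gives $|(Pf)_t|\le Ch^{3/2}R_h$.
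\end{proof}

\section{Computational Complexity}\label{app:time}

\begin{proposition}
The estimator of \S\ref{sec:estimator} requires at most one convex quadratic program and polynomially many further arithmetic operations.
\end{proposition}

\begin{proof}
In the first case of Stage~1, problem \eqref{eq:cd} is a convex quadratic program. In the second case, the two coefficients of $\tilde f$ must lie in at least $T-s$ of $T$ strips in the plane. It suffices to test one point in each of the $O(T^2)$ faces, of all dimensions, of the arrangement of their boundary lines.

In Stage~2, condition (F3) for a block and the number of days fitted in it depend only on the value of $q$ on its first day. Admissibility of a level is decided by examining $O(\delta^{-2})$ other levels. The squared objective is a sum of terms that each involve three consecutive entries of $q$. Dynamic programming therefore solves Stage~2. Its state is $(q_{t-1},q_t)$ together with the number of fitted days in the blocks begun so far, which gives $O(T^7)$ states per day.

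In Stage~3, each $Q_t$ is computed by linear algebra.
\end{proof}

\section{A Bounded Pattern That Violates Incoherence}

\begin{proposition}\label{prop:fail}
Let $A$ be convolution with the kernel $(2,1)/\sqrt5$. There is an absolute constant $l_0$ with the following property. If $j\notin S$ and $S$ contains $j\pm1,\dots,j\pm l_0$, then condition (I) of Assumption~\ref{ass:A} fails for all $\lambda_s,\gamma,\kappa>0$.
\end{proposition}

\begin{proof}
Suppose that (I) holds. Define $u$ by $u_j=1$, $u_S=-G_{SS}^{-1}G_{Sj}$, and $u=0$ elsewhere. Then $\|u\|_1\le2$ and $(Gu)_S=0$. We choose a large constant $h_0$ first, and then $l_0\ge h_0$.

Suppose that $\lambda_s\ge h_0^4$. The matrix $S_\lambda$ is positive definite and decreases with $\lambda_s$, so its entries are $O(1/h_0)$ by Lemma~\ref{lem:smoother}. Thus $(Bu)_i=(Hu)_i=O(1/h_0)$ for $i\in S$. The interior rows of $B$ are $(\frac25,1,\frac25)$, so
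\[
(Bu)_{j+1}-(Bu)_{j+2}=\tfrac25+\tfrac35(u_{j+1}-u_{j+2})-\tfrac25u_{j+3}=O(1/h_0).
\]
Hence $|u_{j+1}|+|u_{j+2}|+|u_{j+3}|\ge\frac23-O(1/h_0)$. The same holds on the left of $j$. So $\|u\|_1\ge\frac73-O(1/h_0)>2$, a contradiction.

Suppose that $\lambda_s<h_0^4$. The vector $u$ minimizes $u^\top Gu$ among vectors supported on $S\cup\{j\}$ that equal $1$ at $j$. Compare it with $u'_{j+i}=(1-i^2/l_0^2)_+^2$, for which $\|LAu'\|_2^2\le Cl_0^{-3}$. Since
\[
\frac{\lambda_s}{1+16\lambda_s}L^\top L\preceq P\preceq\lambda_sL^\top L ,
\]
we obtain $\|LAu\|_2^2\le Ch_0^4l_0^{-3}$. Also $\|Au\|_2\le2$, and $\|Au\|_\infty\ge1/\sqrt5$ because $\|\Psi\|_{\infty\to\infty}\le\sqrt5$. Inequality \eqref{eq:interp} applied to $Au$ gives $h\le C(1+h^4h_0^4l_0^{-3})$ for every integer $1\le h\le l_0$. This is false for a large constant $h$ once $l_0$ is large enough.
\end{proof}

\end{document}
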